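# Line-search SGD with Adaptive Importance Sampling: the step-size ratio costs only a logarithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient; Importance sampling; Line-search; Mini-batch; Lower bounds

**Abstract.** On strongly convex finite sums without interpolation, stochastic gradient descent with an Armijo line-search reaches only a neighborhood of the solution. The known bounds on this neighborhood grow at least linearly with the ratio $Q$ between the largest and the smallest admissible step-size. We prove that, with adaptive importance sampling and mini-batches of size $m$, the limiting optimality gap is $O((1+\log Q)\,\bar a^2/(\sigma m))$. Here $\sigma$ is the strong convexity constant and $\bar a$ is the mean norm of the component gradients at the solution. The result holds for every Armijo constant and for trial steps up to $1/\sigma$, with no boundedness assumption, once $m$ exceeds the condition number by logarithmic factors. Two examples show that the factor $\log Q$ cannot be removed and that the batch-size threshold is necessary up to logarithms.

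## 1. Introduction

We study the finite-sum problem

$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n f_i(w), \tag{1}$$

where the $f_i$ have $L$-Lipschitz gradients and $F$ is $\sigma$-strongly convex, with minimizer $w^\star$ and minimum $F^\star$. We write $\kappa=L/\sigma$. Stochastic Gradient Descent (SGD) [3] performs the iteration

$$w_{k+1}=w_k-\eta_kg_k, \tag{2}$$

where $g_k$ is a sampled estimate of $\nabla F(w_k)$.

The variance of $g_k$ limits the accuracy of (2). It can be eliminated by control variates [4], which we do not consider, or by increasing the batch size [5,6]. It can also be reduced by importance sampling [7]. The smallest single-sample variance that importance sampling can attain at $w^\star$ is $\bar a^2$, where

$$a_i=\|\nabla f_i(w^\star)\|,\qquad \bar a=\frac1n\sum_i a_i .$$

Uniform sampling gives $V=\frac1n\sum_i a_i^2$, which can be larger by a factor of order $n$. The methods SGD-AIS [2] and SRG [8] learn the distribution from a table of past gradient norms. SRG attains a neighborhood governed by $\bar a^2$ when its step-size is tuned to $L$.

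The stochastic Armijo line-search [9] avoids this tuning. It returns a step in an interval $[\eta_{\min},\eta_{\max}]$, but the step is correlated with $g_k$. Existing analyses pay for the correlation with the factor

$$Q=\eta_{\max}/\eta_{\min}.$$

Camellini, Crisci, De Magistris and Franchini [1] combined the line-search with SGD-AIS. Their main result [1, Theorem 2] gives

$$\limsup_{k\to\infty}\mathbb E[F(w_k)-F^\star]\le Q\,\frac{(1-\nu)G^2}{2\sigma}, \tag{3}$$

where $\nu\in(0,1)$ and $G$ bounds all component gradients on a compact set assumed to contain the iterates. It concerns one sample per iteration and needs a very small $\eta_{\max}$. The mini-batch case and the use of growing batches are left open there.

For uniform sampling and convex components, the best bounds we know are those of [10,11,12], the most recent being by Zhang, Shi and Gu [12]. They allow any $\eta_{\max}$ and keep the factor $Q$. For example, [12] gives

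$$\limsup_{k\to\infty}\mathbb E\|w_k-w^\star\|^2\le \frac{2Q}{\sigma}\,\mathbb E\big[\hat F(w^\star)-\inf\hat F\big], \tag{4}$$

where $\hat F$ is the sampled function. Other analyses [6,13] impose accuracy conditions on the estimates along the run.

**First contribution.** For batches of size $m\ge\kappa\cdot\mathrm{polylog}(\kappa n)$ we prove

$$\limsup_{k\to\infty}\mathbb E[F(w_k)-F^\star]\le C(1+\log Q)\,\frac{\bar a^2}{\sigma m}. \tag{5}$$

On the problem of Section 5.1, (4) and smoothness bound the gap by a quantity of order $\kappa^2\bar a^2/(\sigma m)$, whereas (5) has $\log\kappa$ in place of $\kappa^2$. The main difficulty is that one batch determines both the direction and the test. We show that the test nevertheless controls the full objective, with no dependence on the dimension $d$. For smaller batches, including the single-sample method of [1], we prove a separate bound that is polynomial in $Q$.

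**Second contribution.** We show that the logarithm in our bound is attained by the Armijo rule itself, however large the batch. We also show that the bound fails when $m$ is much smaller than $\kappa/\log\kappa$.

Section 2 recalls the existing algorithms and Section 3 defines the variant analyzed here. Section 4 contains the convergence theorems, Section 5 the lower bounds, and Section 6 some closing remarks.

## 2. Adaptive Importance Sampling algorithms

### 2.1. SGD-AIS

The method of [2] stores a table $\pi^k\in[0,\infty)^n$, with $\pi^0=(1,\dots,1)$. It draws an index $i$ with probability

$$p_i^k=\alpha_k\frac{\pi_i^k}{\sum_j\pi_j^k}+\frac{1-\alpha_k}{n}, \tag{6}$$

where $\alpha_k\in[\underline\alpha,\overline\alpha]\subset(0,1)$ is prescribed. If the table vanishes, we read the first fraction as $1/n$. The method sets $g_k=\nabla f_i(w_k)/(np_i^k)$ and overwrites $\pi_i$ with $\|\nabla f_i(w_k)\|$. We put $\theta=\min\{\underline\alpha,1-\overline\alpha\}$.

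### 2.2. Mini-batch SGD-AIS

In [1, Algorithm 4], indices $i_1,\dots,i_m$ are drawn from (6) and the estimate is $\sum_j\nabla f_{i_j}(w_k)/(n\sum_jp_{i_j}^k)$. This ratio is biased in general. For $n=m=2$, gradients $1$ and $-1$, and $p=(2/3,1/3)$, its mean is $1/6$ instead of $0$.

## 3. Proposed SGD-AIS variant

We weight each draw separately, as in the classical estimator of [14], and apply the Armijo test to the weighted function.

**Algorithm 1** (Mini-batch SGD-AIS with line-search). Choose $w_0$, $\eta_{\max}>0$, $\beta,\gamma\in(0,1)$ and batch sizes $m_0\le m_1\le\cdots$. For $k=0,1,\dots$:

1. Draw $i_1,\dots,i_{m_k}$ independently from (6). Each draw is uniform with probability $1-\alpha_k$, and proportional to $\pi^k$ otherwise.
2. Set $\hat F_k=\frac1{m_k}\sum_j f_{i_j}/(np_{i_j}^k)$ and $g_k=\nabla\hat F_k(w_k)$.
3. Let $\eta_k$ be the largest $\eta\in\{\eta_{\max}\beta^l:l=0,1,\dots\}$ such that
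$$\hat F_k(w_k-\eta g_k)\le\hat F_k(w_k)-\gamma\eta\|g_k\|^2. \tag{7}$$
4. Overwrite $\pi_i$ with $\|\nabla f_i(w_k)\|$, either for every drawn index (rule R1) or only for those drawn uniformly (rule R2).
5. Set $w_{k+1}=w_k-\eta_kg_k$.

With $m_k=1$ and rule R1, this is [1, Algorithm 2]. Rule R2 comes from [8].

## 4. Convergence results

**Assumption 1.** $F$ is $\sigma$-strongly convex.

**Assumption 2.** Each $f_i$ is $L_i$-smooth. We write $L=\max_iL_i$ and $\bar L=\frac1n\sum_iL_i$, and denote by $L_F\le\bar L$ the smoothness constant of $F$.

**Assumption 3.** Each $f_i$ is convex.

Assumptions 1 and 2 hold throughout. Assumption 3 is used only where stated.

**Notation 1.** The symbols $\mathbb E_k,\mathbb P_k$ denote conditioning on all draws before iteration $k$. Unless stated otherwise, $c,C>0$ depend only on $\beta,\gamma,\underline\alpha,\overline\alpha$ and may change between lines. We write $\operatorname{avg}v^l=\frac1n\sum_iv_i^l$ and

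$$\Delta_k=F(w_k)-F^\star,\qquad \xi_k=g_k-\nabla F(w_k),\qquad s_k^2=\sum_i\frac{\|\nabla f_i(w_k)\|^2}{n^2p_i^k},$$

$$e_i=|\pi_i^k-a_i|,\qquad \delta_i=\|\nabla f_i(w_k)-\nabla f_i(w^\star)\|.$$

Let $D_k(y)=F(w_k+y)-F(w_k)-\nabla F(w_k)^\top y$, and define $\hat D_k$ in the same way from $\hat F_k$. Then (7) reads

$$\hat D_k(-\eta g_k)\le(1-\gamma)\eta\|g_k\|^2. \tag{8}$$

The first claim of the next lemma is the analogue of [1, Lemma 1].

**Lemma 1.** *Let*

$$\eta_{\min}=\min\Big\{\eta_{\max},\frac{2\beta(1-\gamma)(1-\overline\alpha)}L\Big\},\qquad \hat\eta=\min\Big\{\eta_{\max},\frac{\beta(1-\gamma)}{\bar L}\Big\}.$$

*Then $\eta_k\ge\eta_{\min}$ and $\mathbb P_k(\eta_k\ge\hat\eta)\ge1/2$.*

*Proof.* The function $\hat F_k$ is $\Lambda$-smooth with $\Lambda=\frac1{m_k}\sum_jL_{i_j}/(np_{i_j}^k)$. Hence (8) holds for $\eta\le2(1-\gamma)/\Lambda$, and $\eta_k\ge\min\{\eta_{\max},2\beta(1-\gamma)/\Lambda\}$. The first claim follows from $\Lambda\le L/(1-\overline\alpha)$. The second follows from $\mathbb E_k\Lambda=\bar L$ and Markov's inequality. □

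We recall the Rosenthal inequality of Pinelis, specialized to i.i.d. vectors.

**Theorem 1** ([15, Theorem 4.1]). *There is an absolute constant $C$ such that, for i.i.d. $X,X_1,\dots,X_m\in\mathbb R^d$ and $q\ge1$,*

$$\mathbb E\Big\|\frac1m\sum_jX_j-\mathbb EX\Big\|^{2q}\le C^q\Big[\Big(\frac qm\,\mathbb E\|X\|^2\Big)^q+m\Big(\frac qm\Big)^{2q}\mathbb E\|X\|^{2q}\Big].$$

The following facts are standard.

**Property 1.** *We have $\|\nabla F(w_k)\|^2\ge2\sigma\Delta_k$ and $\sigma\|w_k-w^\star\|^2\le2\Delta_k$, so that $\max_i\delta_i^2\le2\kappa L\Delta_k$. Under Assumption 3, also $\operatorname{avg}\delta^2\le2L\Delta_k$.*

Moreover, $\|\nabla f_i(w_k)/(np_i^k)\|^2\le s_k^2/p_i^k$ for each $i$. Therefore

$$\|g_k\|^2\le ns_k^2/\theta. \tag{9}$$

The next lemma handles the dependence between the batch and the trial point. It is a one-sided relative of the stability bounds in [16,17,18], and it requires no uniform bound on the influence of a draw. Its proof is in the spirit of the combinatorial switching method [19].

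**Lemma 2.** *Let $Z,Z_1,\dots,Z_m$ be i.i.d. indices in $\{1,\dots,n\}$, let $x_1,\dots,x_n\in\mathbb R^d$, and let $h_1,\dots,h_n:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz. Put $y=\sum_jx_{Z_j}$. Fix $\varepsilon\in(0,1]$, $\lambda>0$ and an integer $r\ge1$. With probability at least $1-2(1+\varepsilon)^{-r}$,*

$$\mathbb P_Z\big(h_Z(y)\ge(1+\varepsilon)\lambda\big)\le\frac{1+\varepsilon}m\,\#\{j:h_{Z_j}(y)\ge\lambda\}+3\,\mathbb P\Big(\|x_Z\|>\frac{\varepsilon\lambda}{4r}\Big)+\frac{3r}m,$$

*where $\mathbb P_Z$ is taken over $Z$ alone.*

*Proof.* Let $\omega=\varepsilon\lambda/(4r)$ and $\lambda'=(1+\varepsilon/2)\lambda$. Call an index $i$ *light* if $\|x_i\|\le\omega$. For a sample $S=(Z_1,\dots,Z_m)$, let $m'(S)$ be the number of its light entries. For $l=0,\dots,r$ define

$$N_l(S)=\#\{j:h_{Z_j}(y(S))\ge\lambda'-2l\omega\},$$

$$\mu_l(S)=\mathbb P_Z\big(Z\text{ light},\ h_Z(y(S))\ge\lambda'+2l\omega\big),$$

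$$B_l=\{S:\ m'(S)\mu_l(S)\ge(1+\varepsilon)(N_l(S)+l)\}.$$

Take $S\in B_l$ with $l\ge1$. Form $S'$ by replacing a light entry $Z_j$ with an index counted in $\mu_l(S)$. The point $y$ moves by at most $2\omega$, so

$$m'(S')=m'(S),\qquad \mu_{l-1}(S')\ge\mu_l(S),\qquad N_{l-1}(S')\le N_l(S)+1.$$

Thus $S'\in B_{l-1}$. In addition, position $j$ is counted in $N_0(S')$, and $N_0(S')\le N_l(S)+l$.

Let $\Phi_j(S)=1/N_0(S)$ if $S\in B_{l-1}$ and position $j$ is counted in $N_0(S)$, and let $\Phi_j(S)=0$ otherwise. Then $\sum_j\Phi_j\le\mathbf 1_{B_{l-1}}$. The sample $S^{(j)}$, obtained by replacing $Z_j$ with $Z$, has the same law as $S$. Hence

$$\mathbb P(B_{l-1})\ge\sum_j\mathbb E\,\Phi_j(S^{(j)})\ge\mathbb E\Big[\mathbf 1_{B_l}\frac{m'\mu_l}{N_l+l}\Big]\ge(1+\varepsilon)\mathbb P(B_l).$$

It follows that $\mathbb P(B_r)\le(1+\varepsilon)^{-r}$.

Let $u=\mathbb P(Z\text{ is not light})$. Since $\mathbb E\exp(m-m')\le\exp(2mu)$, we have $m-m'\le2mu+r$ except with probability $\exp(-r)\le(1+\varepsilon)^{-r}$. Outside this exceptional event and $B_r$,

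$$\mu_r+u\le\frac{m'\mu_r}m+\frac{m-m'}m+u\le(1+\varepsilon)\frac{N_r}m+3u+\frac{3r}m.$$

The claim follows because $\lambda'-2r\omega=\lambda$ and $\lambda'+2r\omega=(1+\varepsilon)\lambda$. □

As a consequence, a batch is unlikely to underestimate the curvature along its own gradient.

**Lemma 3.** *Under Assumption 3, fix $t>0$, $\varepsilon\in(0,1]$ and an integer $r\ge1$, and let $m=m_k$. With conditional probability at least $1-C\log(2mn)(1+\varepsilon)^{-r}$,*

$$D_k(-tg_k)\le(1+\varepsilon)^5\hat D_k(-tg_k)+CLt^2\Big(\frac{r\|g_k\|^2}m+\frac{r^2s_k^2}{m^2}\Big), \tag{10}$$

*where $C$ depends only on $\varepsilon$ and $\theta$.*

*Proof.* We may assume $s_k>0$. Put $L'=L/\theta$ and

$$\varphi_i(y)=\frac{f_i(w_k+y)-f_i(w_k)-\nabla f_i(w_k)^\top y}{np_i^k},\qquad h_i=\sqrt{2\varphi_i/L'}.$$

Each $\varphi_i$ is nonnegative and $L'$-smooth, so $\|\nabla\varphi_i\|^2\le2L'\varphi_i$. The descent lemma then gives

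$$\varphi_i(y+v)\le\Big(\sqrt{\varphi_i(y)}+\sqrt{L'/2}\,\|v\|\Big)^2.$$

Thus $h_i$ is $1$-Lipschitz and $h_i(y)\le\|y\|$.

Take $Z\sim p^k$, $Z_j=i_j$ and $x_i=-t\nabla f_i(w_k)/(mnp_i^k)$. Then $y=-tg_k$, $\mathbb E\|x_Z\|^2=t^2s_k^2/m^2$, and

$$D_k(y)=\frac{L'}2\,\mathbb E_Zh_Z(y)^2,\qquad \hat D_k(y)=\frac{L'}{2m}\sum_jh_{Z_j}(y)^2.$$

Let $\lambda_l=(1+\varepsilon)^lts_k/m$. Apply Lemma 2 at every level $\lambda_l\le ts_k\sqrt{n/\theta}$ with $l\ge0$. There are at most $C\log(2mn)$ such levels, and by (9) they include all those with $\lambda_l\le\|y\|$.

Set $d_l=\lambda_l^2-\lambda_{l-1}^2$. For every $v\ge0$, telescoping gives

$$\sum_{l\ge0}d_l\mathbf 1_{v\ge\lambda_l}\le v^2\le\lambda_1^2+(1+\varepsilon)^4\sum_{l\ge0}d_l\mathbf 1_{v\ge\lambda_{l+1}}.$$

Apply the right inequality to $v=h_Z(y)$, noting that only levels $\lambda_l\le\|y\|$ contribute. Then use Lemma 2, and apply the left inequality to each of its three terms. This yields

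$$\mathbb E_Zh_Z(y)^2\le4\lambda_0^2+\frac{(1+\varepsilon)^5}m\sum_jh_{Z_j}(y)^2+48\Big(\frac{16r^2}{\varepsilon^2}\mathbb E\|x_Z\|^2+\frac{r\|y\|^2}m\Big).$$

Multiplying by $L'/2$ gives (10). □

We can now state the main theorem.

**Theorem 2.** *There are constants $M,C$, depending only on $\beta,\gamma,\underline\alpha,\overline\alpha$, with the following property. Let $\eta_{\max}\le1/\sigma$ and $q=\lceil2+\log Q\rceil$. Suppose that one of these conditions holds:*

*(a) Assumption 3 holds, rule R2 is used, and $m_0\ge M\kappa q\log^2(2\kappa n)$;*

*(b) Assumption 3 holds or $\eta_{\max}\le1/L_F$, either rule is used, and $m_0\ge M\kappa^2q\log^2(2\kappa n)$.*

*Then the iterates of Algorithm 1 satisfy, for all $k\ge0$,*

$$\mathbb E[F(w_k)-F^\star]\le C\,E_0\exp(-k/\tau)+C\,\frac{q\,\bar a^2}{\sigma}\max_{0\le j\le k}\frac{\exp(-(k-j)/\tau)}{m_j}, \tag{11}$$

*where*

$$E_0=\Delta_0+\frac{q\|\pi^0-a\|_\infty^2}{\sigma m_0},\qquad \tau=C\Big(\frac{\bar L}\sigma+\frac1{\sigma\eta_{\max}}+q+\frac{qn}{m_0}\Big).$$

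*Proof.* Since $\eta_{\max}\le1/\sigma$, we have $L\eta_k\le\kappa$, $Q\le C\kappa$ and $q\le C\log(2\kappa)$. We take $M$ large, and no constant $C$ below depends on it. Write $m=m_k$. In both cases $q^2\kappa/m\le C/M$, so we may assume $m\ge q^2\kappa$.

**Step 1: descent of the full objective.** We claim that

$$D_k(-\eta_kg_k)\le\eta_k\big[(1-\gamma/4)\|g_k\|^2+\mathcal R\big],\qquad \mathbb E_k\mathcal R^q\le(Cqs_k^2/m)^q, \tag{12}$$

for some random variable $\mathcal R\ge0$. If $\eta_{\max}\le1/L_F$, smoothness gives this with $\mathcal R=0$.

Otherwise Assumption 3 holds. Fix $\varepsilon\in(0,1]$ with $(1+\varepsilon)^5(1-\gamma)\le1-\gamma/2$, and let $r=\lceil\sqrt{qm/\kappa}\,\rceil$. Then

$$\kappa r/m\le3/\sqrt M,\qquad \kappa r^2/m^2\le4q/m.$$

By Lemma 1, $\eta_k$ takes at most $Cq$ values. Let $B$ be the event that (10) fails for one of them.

To bound its probability, put $z=\sqrt{m/(\kappa q)}$, so that $r/q\ge z\ge\sqrt M\log(2\kappa n)$. For large $M$,

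$$\log(2\kappa nm)\le C\log(2\kappa n)+2\log z\le\tfrac12z\log(1+\varepsilon).$$

Lemma 3 therefore gives

$$\mathbb P_k(B)^{1/q}\le C\log(2mn)\,(2\kappa nm)^{-2}\le C/(\kappa nm).$$

Outside $B$, (8) and (10) give the first inequality of (12) with $\mathcal R=Cqs_k^2/m$. On $B$, smoothness and (9) give it with $\mathcal R=\kappa ns_k^2/\theta$. The bound on $\mathbb P_k(B)$ then gives the second inequality.

Next,

$$\Delta_{k+1}-\Delta_k=-\eta_k\|g_k\|^2+\eta_k\xi_k^\top g_k+D_k(-\eta_kg_k).$$

We insert (12), together with

$$\xi_k^\top g_k\le\frac\gamma8\|g_k\|^2+\frac2\gamma\|\xi_k\|^2,\qquad \|g_k\|^2\ge\tfrac12\|\nabla F(w_k)\|^2-\|\xi_k\|^2\ge\sigma\Delta_k-\|\xi_k\|^2.$$

With $u_k=\gamma\sigma\eta_k/16\le1/16$ and $\zeta_k=C(\|\xi_k\|^2+\mathcal R)$, we obtain

$$\Delta_{k+1}\le(1-2u_k)\Delta_k+u_k\zeta_k/\sigma. \tag{13}$$

**Step 2: moments of the noise.** Let $X=\nabla f_i(w_k)/(np_i^k)$ with $i\sim p^k$. We have

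$$\|\nabla f_i(w_k)\|\le\pi_i^k+e_i+\delta_i,\qquad \frac{\pi_i^k}{np_i^k}\le\frac{\bar a+\operatorname{avg}e}\theta,\qquad np_i^k\ge\theta.$$

Hence, for every integer $l\ge1$,

$$\mathbb E_k\|X\|^{2l}\le C^l\big(\bar a^{2l}+\operatorname{avg}e^{2l}+\operatorname{avg}\delta^{2l}\big).$$

For $l=1$ the left side is $s_k^2$. Define

$$T(v)=\Big(\frac qm\operatorname{avg}v^2\Big)^q+m\Big(\frac qm\Big)^{2q}\operatorname{avg}v^{2q},\qquad T'(v)=2\Big(\frac qm\Big)^q\operatorname{avg}v^{2q}.$$

Since $m\ge q^2$ and $q\ge2$, we have $m(q/m)^q\le1$, and thus $T\le T'$. Theorem 1 and (12) give

$$\mathbb E_k\zeta_k^q\le C^q\big[(q\bar a^2/m)^q+T(e)+T(\delta)\big].$$

In case (a), Property 1 yields

$$T(\delta)\le(2\sigma\Delta_k)^q\big[(q\kappa/m)^q+q^{2q}(\kappa/m)^{2q-1}\big]\le2(2\sigma\Delta_k\,q^2\kappa/m)^q.$$

In case (b), it yields $T'(\delta)\le2(2\sigma\Delta_k\,q\kappa^2/m)^q$. Both bounds are at most $(C\sigma\Delta_k/M)^q$. Put $T_k=T(e)$ in case (a) and $T_k=T'(e)$ in case (b). Then

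$$\mathbb E_k\zeta_k^q\le C^q\big[(q\bar a^2/m_k)^q+T_k+(\sigma\Delta_k/M)^q\big]. \tag{14}$$

**Step 3: evolution of the table.** We process the $m$ draws one at a time, with $w_k$ and $p^k$ fixed. Refreshing entry $i$ replaces $e_i$ by a number at most $\delta_i$. We show that, in expectation, one draw changes the current value $\mathcal T$ of the table functional to at most

$$\Big(1-\frac\theta{2n}\Big)\mathcal T+\frac\theta{2n}\Big(\frac{C\sigma\Delta_k}M\Big)^q. \tag{15}$$

In case (b), each entry is refreshed with probability at least $\theta/n$, and at most one entry is refreshed. So $\operatorname{avg}e^{2q}$ becomes, in expectation, at most

$$(1-\theta/n)\operatorname{avg}e^{2q}+\tfrac1n\max_i\delta_i^{2q}.$$

Property 1 gives (15).

In case (a), each entry is refreshed with the same probability $(1-\alpha_k)/n\in[\theta/n,1/n]$. The preceding bound then holds with $\operatorname{avg}\delta^{2q}$ in place of the maximum, which handles the second term of $T$.

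For the first term, let $U=\sum_ie_i^2$ and $W=\sum_i\delta_i^2$. By convexity of $x\mapsto x^q$,

$$\begin{aligned}\sum_i\big[(U-e_i^2+\delta_i^2)^q-U^q\big]&\le\sum_i\big[(U-e_i^2)^q-U^q\big]+\sum_i\big[(U+\delta_i^2)^q-U^q\big]\\&\le-2U^q+(U+W)^q\\&\le-\tfrac12U^q+(4qW)^q.\end{aligned}$$

The last inequality follows by treating $U\ge3qW$ and $U<3qW$ separately. Since $\frac qm\cdot4q\operatorname{avg}\delta^2\le8\sigma\Delta_kq^2\kappa/m$, we again obtain (15).

We iterate (15) over the batch. As $T$ and $T'$ are nonincreasing in $m$,

$$\mathbb E_kT_{k+1}\le(1-\rho_k)T_k+\rho_k(C\sigma\Delta_k/M)^q, \tag{16}$$

where $\rho_k=1-(1-\theta/(2n))^{m_k}\ge\rho_0\ge c\min\{1,m_0/n\}$.

**Step 4: the $q$th moment of the gap.** From (13), $1-2u_k\le(1-u_k)^2$ and convexity,

$$\Delta_{k+1}^q\le\exp(-qu_k)\Delta_k^q+u_k(\zeta_k/\sigma)^q.$$

Lemma 1 gives $\mathbb E_k\exp(-qu_k)\le1-\rho'$, where

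$$\rho'=\tfrac12\big(1-\exp(-q\gamma\sigma\hat\eta/16)\big)\ge c\min\{1,q\sigma\hat\eta\}.$$

Also $u_k\le Q\sigma\eta_{\min}\le2Q\sigma\hat\eta\le C^q\rho'$, because $Q\le\exp(q)$. This is where the factor $Q$ is absorbed.

Set

$$x_k=\mathbb E\Delta_k^q,\qquad y_k=(C_1/\sigma)^q\,\mathbb ET_k,\qquad \phi_k=\Big(\frac{C_1q\bar a^2}{\sigma m_k}\Big)^q.$$

For a suitable constant $C_1$, and then for $M$ large enough, (14) and (16) give

$$x_{k+1}\le(1-\rho')x_k+\rho'(\phi_k+y_k+x_k/4),\qquad y_{k+1}\le(1-\rho_k)y_k+\rho_kx_k/8.$$

Let $\varrho=\frac14\min\{\rho',\rho_0\}$ and define

$$R_0=\max\{x_0,4y_0,4\phi_0\},\qquad R_{k+1}=\max\{(1-\varrho)R_k,4\phi_{k+1}\}.$$

If $x_k\le R_k$ and $4y_k\le R_k$, then $x_{k+1}\le(1-\rho'/4)R_k$ and $4y_{k+1}\le(1-\rho_k/2)R_k$. By induction, $x_k\le R_k$ for all $k$.

Finally, $\mathbb E\Delta_k\le R_k^{1/q}$, $\max\{x_0,4y_0\}^{1/q}\le CE_0$ and $q/\varrho\le\tau$. This proves (11). □

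Several comments on Theorem 2 are in order.

- *Optimality gap.* A constant batch size gives (5). If $m_k\to\infty$, the expected gap tends to zero with $\eta_{\max}$ fixed, and it does so linearly when $m_k$ grows geometrically. This covers both extensions proposed in the conclusions of [1].
- *Hypotheses.* Assumptions 3–5 of [1], on bounded iterates, dispersion of the gradient norms and periodic visits, are not needed. Case (b) admits non-convex components under the condition $\eta_{\max}\le1/L_F$, which is also imposed in [1].
- *The cap.* The condition $\eta_{\max}\le1/\sigma$ allows $Q$ of order $\kappa$. For a larger cap, the theorem applies with $\sigma$ replaced by $1/\eta_{\max}$.

The next result covers every batch size, and so includes [1, Algorithm 2]. For $Q=1$ it reduces to the usual constant-step estimate, whose neighborhood shrinks with $\eta_{\max}$. A bias term proportional to $\eta_{\max}-\eta_{\min}$ appears in [11] for uniform sampling and a different noise measure.

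**Theorem 3.** *Under Assumption 3, let $\gamma>1/2$, $\chi=\frac{2\gamma-1}{2\gamma+1}$, $m_k=m\ge1$ and $\eta_{\max}>0$. Put $\bar b^2=\min\{\bar a^2,V/(\theta m)\}$. With either rule,*

$$\mathbb E\|w_k-w^\star\|^2\le\Big(1-\frac{\chi\sigma\eta_{\min}}2\Big)^k\|w_0-w^\star\|^2+\frac{4(Q-1)^2\bar b^2}{\chi^2\sigma^2}+\frac{2Q\eta_{\max}V}{\chi^2\theta\sigma m}.$$

*The expected optimality gap is at most $L_F/2$ times this quantity.*

*Proof.* Let $v_k=w_k-w^\star$, $b=\nabla\hat F_k(w^\star)$ and $J=\hat F_k(w_k)-\hat F_k(w^\star)-b^\top v_k\ge0$. By (7) and convexity at $w^\star$,

$$\gamma\eta_k\|g_k\|^2\le J+\eta_kb^\top g_k\le J+\frac{2\gamma-1}4\eta_k\|g_k\|^2+\frac{\eta_k\|b\|^2}{2\gamma-1}.$$

Hence $\eta_k\|g_k\|^2\le2(1-\chi)J+\eta_k\|b\|^2/\chi$. Convexity at $w_k$ gives $g_k^\top v_k\ge J+b^\top v_k$. Therefore

$$\|v_{k+1}\|^2\le\|v_k\|^2-2\chi\eta_kJ-2\eta_kb^\top v_k+\eta_k^2\|b\|^2/\chi.$$

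We have $\mathbb E_kJ=\Delta_k\ge\sigma\|v_k\|^2/2$, $\mathbb E_kb=0$, $\mathbb E_k\|b\|^2\le V/(\theta m)$ and $\mathbb E_k\|b\|\le\bar b$. In particular,

$$-2\mathbb E_k[\eta_kb^\top v_k]\le2(Q-1)\eta_{\min}\bar b\|v_k\|\le\frac{\chi\sigma\eta_{\min}}2\|v_k\|^2+\frac{2(Q-1)^2\eta_{\min}\bar b^2}{\chi\sigma}.$$

Taking expectations and summing the geometric recursion proves the claim. □

## 5. Lower bounds on two test problems

Both examples start at $w_0=w^\star$ and, after normalization, have $\pi^0=a$. Thus $E_0=0$, and they test the second term of (11).

### 5.1. The logarithm is necessary

In this problem the method takes long steps until a rare batch carries it far from $w^\star$. A stiff coordinate then starts to oscillate, and the line-search accepts only tiny steps.

**Proposition 1.** *Let $\beta=1/2$ and $\gamma\in(0,1)$. There are arbitrarily large $\kappa$ such that, for every $m\ge\kappa$ and every even $n$, some problem in $\mathbb R^2$ satisfies Assumptions 1–3 and, for some $\eta_{\max}\le1/\sigma$ with $Q\ge c\kappa$ and some $k$,*

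$$\mathbb E[F(w_k)-F^\star]\ge c\,(\log Q)\,\frac{\bar a^2}{\sigma m}.$$

*This holds for any rule that selects probabilities $p_i^k\ge\theta/n$ from the past.*

*Proof.* Let $\eta=\eta_{\max}$ be the largest power of two not exceeding $1-\gamma$, and let $N$ be a large power of two. Put

$$t=N^{-5},\qquad b=N^{-3},\qquad A=tb/2,\qquad X=\eta\sqrt{\log N}.$$

Let $H$ vanish on $(-\infty,0]$, with $H'(u)=\min\{u,b\}$ for $u\ge0$. Define

$$F(x,z)=\frac{x^2}2+\frac{z^2}t+H(x+z-X)+H(-x+z-X)+\frac{N^{14}}2\big(|z+A|-2A\big)_+^2,$$

and $f_i=F+(-1)^i\sqrt m\,x$. Then $w^\star=0$, $F^\star=0$, $\sigma=1$ and $\bar a^2/(\sigma m)=1$. Also $N^{14}\le\kappa\le2N^{14}$, and $Q$ is of order $\kappa$. Replacing $f_i(w)$ by $f_i(\sqrt m\,w)/m$ would give $a_i=1$ without changing the line-search.

We have $\hat F_k=\lambda_kF+v_kx$ with random scalars $\lambda_k,v_k$. Conditionally on the past, $\lambda_k$ has mean $1$ and variance at most $1/(\theta m)$. The variable $v_k$ has mean $0$ and variance in $[1,1/\theta]$, and it is $m^{-1/2}$ times a sum of $m$ i.i.d. terms bounded by $1/\theta$. By the Berry–Esseen theorem, its distribution function is within $CN^{-7}$ of the Gaussian one with the same variance.

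Write $g_k=(g^x,g^z)$. Call iteration $k$ *regular* if

$$|\lambda_k-1|\le N^{-4},\quad |v_k|\le N,\quad |g^x|\ge N^{-2},\quad |x_k-\eta g^x|\notin[X,X+N^{-2}].$$

If $|x_k|\le2N$, regularity fails with conditional probability at most $CN^{-2}$. Indeed, Chebyshev's inequality handles the first two conditions. Given the first, the last two can fail only if $v_k$ lies in one of three intervals of length $CN^{-2}$ determined by the past. We now follow a run of at most $N$ regular iterations.

*Waiting phase.* Suppose that $z_k=0$ and $|x_k|\le X$. Then $g^z=0$ and

$$\hat D_k(-\eta g_k)\le\lambda_k\big(\eta^2(g^x)^2/2+b\eta|g^x|\big)\le(1-\gamma)\eta(g^x)^2.$$

The step $\eta$ is accepted, so $z_{k+1}=0$ and $x_{k+1}=(1-\eta\lambda_k)x_k-\eta v_k$.

The phase ends if $v_kx_k\le0$ and $|v_k|>\sqrt{\log N}$. This event has conditional probability at least $N^{-2/3}$. Whenever the phase ends, regularity gives $X+N^{-2}<|x|\le N$, and $|z+A|=A$.

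*Locked phase.* Suppose that

$$X+N^{-2}/2\le|x_k|\le2N,\qquad 0.9A\le|z_k+A|\le1.1A. \tag{17}$$

On the region $|x|\ge X+N^{-2}/4$, $|z+A|\le2A$, we have

$$F=x^2/2+b|x|+(z+A)^2/t+\text{const}.$$

Thus $|g^x|\le4N$, $g^z=2\lambda_k(z_k+A)/t$ and $|g^z|\le2b$.

The trial step $2t$ multiplies $z+A$ by $1-4\lambda_k$, so it gives $|z+A|\ge2.5A$. The last term of $F$ then rises by at least $N^{-2}/32$. By convexity, the remaining part of $\hat F_k$ falls by at most $2t\|g_k\|^2\le34N^{-3}$. This step is therefore rejected, and by convexity so is every longer step.

The trial step $t$ lies on the backtracking grid and stays in the region above. It is accepted, since

$$\hat D_k(-tg_k)=\lambda_k\big(t^2(g^x)^2/2+t(g^z)^2\big)\le(1-\gamma)t(g^x)^2.$$

It moves $x$ by at most $4N^{-4}$ and multiplies $|z+A|$ by a factor within $2N^{-4}$ of $1$. Hence (17) persists from the end of the waiting phase until iteration $N$.

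It follows that $|x_N|\ge X$ with probability at least $1-C/N-(1-N^{-2/3})^N\ge1/2$. So $\mathbb EF(w_N)\ge\eta^2(\log N)/4\ge c\log Q$. □

### 5.2. The batch-size threshold is necessary

**Proposition 2.** *For every even $\kappa\ge4$ there is a problem with $n=\kappa$ satisfying Assumptions 1–3 such that, for $\eta_{\max}=1/\sigma$, either rule, any constant batch size $m$ and $k=\lfloor\kappa/(2m)\rfloor$,*

$$\mathbb E[F(w_k)-F^\star]\ge\frac29\Big\lfloor\frac\kappa{2m}\Big\rfloor\frac{\bar a^2}{\sigma m}.$$

*Proof.* On $\mathbb R$, take $f_i(w)=(-1)^iw$ for $i<n$ and $f_n(w)=nw^2/2+w$. Then $F=w^2/2$ and every $a_i$ equals $1$.

Until index $n$ is drawn, the table is unchanged, sampling is uniform and $\eta_k=1$. The first $km$ draws avoid this index with probability $(1-1/n)^{km}\ge1/2$. Conditionally on that event, $-mw_k$ is a sum of $km$ independent signs, each of variance $1-(n-1)^{-2}\ge8/9$. Hence $\mathbb EF(w_k)\ge2k/(9m)$. □

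Thus (11) requires $m\ge c\kappa/\log\kappa$ in general. For $m=1$, a bound valid at all iterations must carry a factor of order at least $Q$.

## 6. Conclusions

For line-search SGD with Adaptive Importance Sampling, batches slightly larger than the condition number reduce the dependence of the neighborhood on $\eta_{\max}/\eta_{\min}$ from linear to logarithmic. The noise enters through the optimal importance-sampling variance $\bar a^2/m$, and growing batches give exact convergence. For bounds valid at every iteration, the logarithm is sharp and the threshold in case (a) is sharp up to logarithmic factors.

Some questions remain open. Our lower bounds are attained at finite iterations and do not determine the limit as $k\to\infty$. We also do not know the exact logarithmic factors in the threshold, or whether the factor $\kappa^2$ in case (b) is necessary. The constants have not been optimized, and we report no numerical experiments.
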